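# Optimal Multi-Step Smoothers for Space-Time Multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudet-Dumas, Gander and Pogoželskytė found the best constant damping parameter for the block-Jacobi smoother of Space-Time Multigrid, for Backward Euler in one spatial dimension. We optimize a whole sweep of $\nu$ smoothing steps instead, using Local Fourier Analysis. We allow any dimension, any coarsening factors, and any Runge–Kutta method whose stability function stays in $[-1/6,1]$ on the spatial spectrum. First, we determine the exact optimal smoothing factor among all linear smoothers that use the residuals of the last $\nu$ time levels. Second, we show that explicit shifts of the Jacobi blocks attain it for semi-coarsening, and for space-time coarsening above an explicit threshold. Below the threshold we find the best asymptotic rate that shifts can give. Third, for space-time coarsening with unshifted blocks, we find the best asymptotic rate of step-dependent complex damping parameters. For Backward Euler with centered differences, $\tau/h^2\ge1.28$ and coarsening by two in space and time, the smoothing factor of the sweep drops from $2^{-\nu/2}$ to $1/T_\nu(\sqrt2)$, where $T_\nu$ is the Chebyshev polynomial.

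## 1 Introduction

Parallel-in-time methods solve for many time steps at once, and so offer concurrency beyond a spatial decomposition; see [3] for a survey. Multigrid methods that coarsen in both space and time form one such family [2, 4]. For coarsening in space only, see the analysis in [5].

We consider the Space-Time Multigrid algorithm (STMG) of Gander and Neumüller [2], whose smoother is a block-Jacobi iteration with one block per time step. They showed that the damping parameter $\omega=1/2$ is optimal for semi-coarsening in time. Chaudet-Dumas, Gander and Pogoželskytė [1, Theorem 1] then computed the optimal $\omega\in(0,1]$ for four coarsening strategies, as a function of $\sigma=\tau/h^2$, for the one-dimensional heat equation and Backward Euler. We know of no later improvement of this theorem. In both works all steps use the same parameter. With time coarsening by a factor $m\ge2$, such a sweep of $\nu$ steps cannot have a smoothing factor below $\cos^\nu(\pi/2m)$.

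We go beyond this result in three ways, under assumption (H) of Section 2.

- We prove that the optimal smoothing factor among all smoothers of length $\nu$ in time is exactly
$$\max\{1/T_\nu(\sec(\pi/2m)),\ r^\nu\},$$
where $r$ is the largest amplification factor of a high spatial frequency (Theorem 1).
- We replace damping by a shift of the diagonal block. Explicit shifts attain the optimum for semi-coarsening, and for space-time coarsening when $1/r$ is at least an explicit threshold (Theorem 1). Below this threshold we find the exact asymptotic rate of the best shifts (Theorem 2).
- We keep the blocks of [1] and let the damping parameter be complex and step-dependent. For space-time coarsening with $r<1$, we determine the optimal smoothing factor for large $\nu$ up to a constant (Theorem 3).

Several ingredients are classical. Step-dependent smoothers are common for elliptic problems [6, 7]. Van Leer, Tai and Powell [8] optimized multi-stage smoothers for upwind schemes, which for $m=2$ is our problem restricted to the constant spatial mode. The extremal polynomial for that mode is due to Dolph [9]; see [10] for recent work on circular arcs. Operator-valued relaxation parameters appear in waveform relaxation [11], and complex-shifted blocks in diagonalization-based methods [3, 12]. Theorem 3 applies the theory of semi-iterative methods [13, 14]. The new observation is that shifting the blocks separates the temporal and spatial variables in the symbol, so that a single polynomial serves all spatial modes.

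Sections 2 and 3 describe the problem and the smoothers, and Section 4 collects the tools. The three theorems are proved in Section 5. Section 6 compares the result with constant damping, and Section 7 lists numerical values.

## 2 Model problem

We discretize $\partial_tu=\Delta u+f$ in dimension $d\ge1$ with a matrix $A_h$ in space and a Runge–Kutta method with step $\tau$. Write its stability function as $R=B/Q$, with real polynomials $B$ and $Q$, and set $Q_{\tau,h}=Q(\tau A_h)$ and $B_{\tau,h}=B(\tau A_h)$. The space-time system is
$$L\boldsymbol u=\boldsymbol f,\qquad L=I\otimes Q_{\tau,h}-\Gamma\otimes B_{\tau,h},\qquad(\Gamma\boldsymbol u)_n=\boldsymbol u_{n-1}.$$

We assume that $\tau A_h$ is translation invariant, with a continuous even symbol $z(\theta_x)\le0$ such that $z(0)=0$ and $Q(z(\theta_x))\neq0$. Put $R_x:=R(z(\theta_x))$, so that $R_x=1$ at $\theta_x=0$. Throughout, we assume
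$$-\tfrac16\le R_x\le1\qquad\text{for all }\theta_x.\tag{H}$$

Backward Euler satisfies (H) for all step sizes. So do the discontinuous Galerkin and Radau IIA methods of every order. Their stability functions are the A-stable subdiagonal Padé approximations, which are at least $(5-3\sqrt3)/2>-0.1$ on the negative axis [2, proof of Lemma 3.10]. Crank–Nicolson violates (H) for large $\sigma$.

## 3 Space-Time Multigrid

An STMG cycle consists of pre-smoothing, a coarse-grid correction and post-smoothing. We coarsen by an integer factor $m$ in time and $m_x$ in each spatial direction, with $(m,m_x)\ne(1,1)$. The four strategies of [1] are $(2,1)$, $(1,2)$, $(2,2)$ and $(4,2)$.

A sweep consists of the steps
$$\boldsymbol u\leftarrow\boldsymbol u+W_j(\boldsymbol f-L\boldsymbol u),\qquad j=1,\dots,\nu,\tag{1}$$
where each $W_j$ is block diagonal in time. Two choices are of interest:

- *Damping:* $W_j=I\otimes\omega_jQ_{\tau,h}^{-1}$ with $\omega_j\in\mathbb C$. The smoother of [1] has $\omega_j=\omega\in(0,1]$.
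- *Shifting:* $W_j=I\otimes(Q_{\tau,h}-\xi_jB_{\tau,h})^{-1}$, with shifts $\xi_j\in\mathbb C$ such that $\xi_jR_x\ne1$ for all $\theta_x$.

A shifted step is a block-Jacobi step with the operator-valued damping parameter $(I-\xi_jR(\tau A_h))^{-1}$. It needs one spatial solve per time level, and these solves are independent. For Backward Euler the block is $(1-\xi_j)I-\tau A_h$.

**Remark 1.** Two steps with non-real shifts $\xi,\bar\xi$ need only one complex solve per time level. Let $\boldsymbol g$ be the real residual and $\boldsymbol v_n=(Q_{\tau,h}-\xi B_{\tau,h})^{-1}\boldsymbol g_n$. A partial fraction expansion shows that the two steps together add $\operatorname{Im}(\boldsymbol v_{n-1}-\bar\xi\boldsymbol v_n)/\operatorname{Im}\xi$ to $\boldsymbol u_n$.

Our lower bound applies to a much larger class.

**Definition 1.** A smoother is *local of length $\nu$* if its error propagator has the form
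$$S=I-\Big(\sum_{k=0}^{\nu-1}N_k\Gamma^k\Big)L,$$
where the $N_k$ are bounded and block diagonal in time.

The blocks of $N_k$ may vary with the time level, and they need not commute with $A_h$ or be translation invariant. Every sweep (1) is local of length $\nu$, whatever the $W_j$ are. Inexact spatial solves and momentum terms are included as well.

## 4 Analysis techniques

We use Local Fourier Analysis on $\ell^2(\mathbb Z\times\mathbb Z^d)$. The symbol of $\Gamma$ is $\zeta=e^{-i\theta_t}$. The high frequencies form the following open subset of the torus $(-\pi,\pi]^{1+d}$:
$$\Theta^{high}=\{(\theta_t,\theta_x):\ |\theta_t|>\pi/m\ \text{ or }\ |\theta_x|_\infty>\pi/m_x\}.$$

**Definition 2.** Let $\Pi$ be the orthogonal projection onto the high frequencies. The *smoothing factor* of a sweep is $\mu(S)=\|\Pi S\Pi\|$.

If $S$ has a symbol $\hat S$, then $\mu(S)$ is the essential supremum of $|\hat S|$ over $\Theta^{high}$. For $\nu$ steps with constant damping, it equals $\mu_S(\omega)^\nu$ in the notation of [1].

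Spatial coarsening enters through
$$r:=\sup\{|R_x|:\ |\theta_x|_\infty>\pi/m_x\},\qquad c:=1/r,$$
with $r=0$ and $c=\infty$ if $m_x=1$. For Backward Euler with centered differences and $m_x\ge2$, we have $c=1+4\sigma\sin^2(\pi/2m_x)$ in every dimension. For $m_x=2$ this is the constant $c=1+2\sigma$ of [1].

For $m\ge2$ we set
$$\alpha=\frac\pi m,\qquad\kappa=\cos\frac\alpha2,\qquad a=\operatorname{arccosh}\frac1\kappa,\qquad\delta_\nu=\frac1{T_\nu(1/\kappa)}=\frac1{\cosh\nu a}.$$
Then $e^a\le1+\sqrt2$ and $e^{-\nu a}\le\delta_\nu\le2e^{-\nu a}$. For $m=1$ we set $\delta_\nu=0$. We write $\mathbb T$ for the unit circle, $E=\{e^{i\theta}:\alpha\le|\theta|\le\pi\}$, and $\|\cdot\|_X$ for the maximum norm on a set $X$.

The first lemma associates a polynomial with any local smoother, even one that has no symbol.

**Lemma 1.** *Let $S$ be local of length $\nu$, and fix $\theta_x$ with $R_x\ne0$. There is a polynomial $p$ of degree at most $\nu$ such that $p(1/R_x)=1$ and*
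$$|p(e^{-i\theta_t})|\le\mu(S)\qquad\text{whenever }(\theta_t,\theta_x)\in\Theta^{high}.$$

*Proof.* Let $\phi_M(n,j)=M^{-(d+1)/2}e^{i(n\theta_t+j\cdot\theta_x)}$ on $\{1,\dots,M\}^{d+1}$, and $\phi_M=0$ elsewhere. The squared modulus of its Fourier transform is a Fejér kernel centered at $(\theta_t,\theta_x)$. Hence, as $M\to\infty$, we have in norm
$$\Gamma^k\phi_M=\zeta^k\phi_M+o(1),\qquad L\phi_M=\big(Q(z)-\zeta B(z)\big)\phi_M+o(1),$$
where $z=z(\theta_x)$. At a high frequency we also have $\Pi\phi_M=\phi_M+o(1)$.

The numbers $\langle N_k\phi_M,\phi_M\rangle$ are bounded. They do not depend on $\theta_t$, because $N_k$ is block diagonal in time. Choose a subsequence along which they converge to limits $n_k$. Along it, for every $\theta_t$,
$$\langle S\phi_M,\phi_M\rangle\to p(\zeta):=1-\big(Q(z)-\zeta B(z)\big)\sum_{k=0}^{\nu-1}n_k\zeta^k.$$
Clearly $p(1/R_x)=1$. At a high frequency,
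$$|\langle S\phi_M,\phi_M\rangle|=|\langle\Pi S\Pi\phi_M,\phi_M\rangle|+o(1)\le\mu(S)+o(1).\qquad\square$$

Since $T_\nu$ has the parity of $\nu$, the expression
$$p_\nu(\zeta):=\delta_\nu\,\zeta^{\nu/2}\,T_\nu\Big(\frac{\zeta^{1/2}+\zeta^{-1/2}}{2\kappa}\Big)\tag{2}$$
defines a real polynomial of degree $\nu$ for $m\ge2$. We call its zeros the *Chebyshev shifts*:
$$\xi_j=e^{i\varphi_j},\qquad\varphi_j=2\arccos\Big(\kappa\cos\frac{(2j-1)\pi}{2\nu}\Big),\qquad j=1,\dots,\nu.\tag{3}$$
They lie on $E$. The next lemma is classical [9], and we include its short proof.

**Lemma 2.** *Let $m\ge2$. Then $p_\nu(1)=\|p_\nu\|_{\mathbb T}=1$ and $\|p_\nu\|_E=\delta_\nu$. Every complex polynomial $p$ of degree at most $\nu$ satisfies $\|p\|_E\ge\delta_\nu|p(1)|$.*

*Proof.* The first claims follow from $|p_\nu(e^{i\theta})|=\delta_\nu|T_\nu(\cos(\theta/2)/\kappa)|$.

For the last, we may assume that $p=\sum_kb_k\zeta^k$ has $p(1)=1$. The even part of $\theta\mapsto\operatorname{Re}(e^{-i\nu\theta/2}p(e^{i\theta}))$ is $q(\cos(\theta/2))$, where $q=\sum_k(\operatorname{Re}b_k)T_{|2k-\nu|}$. We have $q(1)=1$, and $|q|\le\|p\|_E$ on $[0,\kappa]$. By parity this bound holds on $[-\kappa,\kappa]$. Chebyshev's extremal property then gives $1\le\|p\|_E\,T_\nu(1/\kappa)$. $\square$

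## 5 Analysis of the smoother

### 5.1 The optimal smoothing factor

The symbol of a step with shift $\xi$ is
$$1-\frac{1-\zeta R_x}{1-\xi R_x}=\frac{\zeta-\xi}{1/R_x-\xi},$$
read as $0$ if $R_x=0$. Thus a sweep with shifts $\xi_1,\dots,\xi_\nu$ has the symbol
$$\hat S(\theta_t,\theta_x)=\frac{p(\zeta)}{p(1/R_x)},\qquad p(\zeta)=\prod_{j=1}^\nu(\zeta-\xi_j).\tag{4}$$
The numerator depends only on the time frequency, and the denominator only on the space frequency.

**Lemma 3.** *Let $m\ge2$, and suppose $|\xi_j|\le1$ and $\xi_j\ne1$ for all $j$. Then $|\hat S|\le|p(\zeta)/p(1)|$ at all frequencies, and*
$$\mu(S)=\max\Big\{\frac{\|p\|_E}{|p(1)|},\ \frac{\|p\|_{\mathbb T}}{|p(c)|}\Big\},\tag{5}$$
*where the second term is $0$ if $c=\infty$. If $c<6$, the right-hand side of (5) is a lower bound for $\mu(S)$ for arbitrary shifts.*

*Proof.* Since $\operatorname{Re}\xi_j\le1$, the function $|p(x)|$ is nondecreasing for $x\ge1$. For $|x|\ge6$ we have $|x-\xi_j|\ge5>|1-\xi_j|$. By (H), these two cases cover all values of $1/R_x$, which proves the pointwise bound. Consequently the supremum of $|\hat S|$ over the high time frequencies is the first term of (5), attained at $\theta_x=0$.

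For $|x|\ge6$, Lemma 2 gives
$$\frac{\|p\|_{\mathbb T}}{|p(x)|}\le\Big(\frac25\Big)^\nu<e^{-\nu a}\le\delta_\nu\le\frac{\|p\|_E}{|p(1)|}.$$
So modes with $|R_x|\le1/6$, which include all modes with $R_x<0$, do not affect $\mu(S)$. If $c\ge6$, this covers all high spatial frequencies and also the second term of (5).

If $c<6$, then $R_x=r$ at some point of the closure of the high spatial frequencies. By monotonicity, this point is the worst one, and it gives the second term. For arbitrary shifts, evaluating (4) at this point and at $\theta_x=0$ gives the lower bound. $\square$

We next find when the first term of (5) dominates for the Chebyshev shifts. Set
$$c_*:=\frac{\Lambda(\kappa\Lambda-1)}{\Lambda-\kappa},\qquad\Lambda:=e^{2a}.$$
For $1\le c<\infty$, define $a_c\ge a$ by $\cosh a_c=(c^{1/2}+c^{-1/2})/(2\kappa)$.

**Lemma 4.** *Let $m\ge2$ and $1\le c<\infty$.*

*(i) We have $p_\nu(c)\ge((1+c)/2)^\nu\ge c^{\nu/2}$.*

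*(ii) We have $1<c_*\le e^{2a}<6$, and $c<c_*$ if and only if $c^{1/2}e^{a_c}<e^{2a}$.*

*(iii) If $c\ge c_*$, then $p_\nu(c)\ge1/\delta_\nu$ for every $\nu$.*

*Proof.* (i) For $|\xi|=1$, $\xi\neq1$,
$$\frac{|c-\xi|^2}{|1-\xi|^2}=c+\frac{(c-1)^2}{|1-\xi|^2}\ge\frac{(1+c)^2}4.$$
Multiply over the zeros of $p_\nu$.

(ii) The function $c^{1/2}e^{a_c}$ increases strictly from $e^a$ to $\infty$, so it equals $\Lambda$ at exactly one $c>1$. At that point
$$\Lambda+c/\Lambda=2c^{1/2}\cosh a_c=(c+1)/\kappa,$$
which gives $c=c_*$. Moreover $c_*=e^{2(2a-a_{c_*})}$. Hence $a\le a_{c_*}\le2a$ and $c_*\le e^{2a}\le3+2\sqrt2$.

(iii) By monotonicity it suffices to take $c=c_*$. By (2) and $a_c\le2a$,
$$p_\nu(c)\cosh\nu a=c^{\nu/2}\cosh\nu a_c=\tfrac12\big(e^{2\nu a}+e^{2\nu(a-a_c)}\big)\ge\cosh2\nu a\ge\cosh^2\nu a.\qquad\square$$

We can now state the main result.

**Theorem 1.** *Assume (H), and let $\nu\ge1$.*

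*(i) For every coarsening strategy, the minimum of $\mu(S)$ over all local smoothers of length $\nu$ is*
$$\mu_\nu^*=\max\{\delta_\nu,\ r^\nu\}.$$
*It is attained by $\nu$ block-Jacobi steps with operator-valued damping.*

*(ii) For semi-coarsening in time, the Chebyshev shifts (3) are optimal, and $\mu(S)=\delta_\nu$.*

*(iii) For semi-coarsening in space, $\nu$ undamped steps are optimal, and $\mu(S)=r^\nu$.*

*(iv) For $m,m_x\ge2$, the Chebyshev shifts give $\mu(S)=\max\{\delta_\nu,1/p_\nu(c)\}$. If $c\ge c_*$, they are optimal for every $\nu$, and $\mu(S)=\delta_\nu$.*

*Proof.* We begin with the lower bound. Let $S$ be local of length $\nu$. If $m\ge2$, Lemma 1 at $\theta_x=0$ gives a polynomial with $p(1)=1$ and $\|p\|_E\le\mu(S)$. By Lemma 2, $\mu(S)\ge\delta_\nu$.

Now take a high spatial frequency with $R_x\ne0$. Lemma 1 gives a polynomial with $p(1/R_x)=1$ and $\|p\|_{\mathbb T}\le\mu(S)$. The maximum principle for $p(\zeta)/\zeta^\nu$ outside the unit disc yields $1\le|R_x|^{-\nu}\mu(S)$. Taking the supremum gives $\mu(S)\ge r^\nu$.

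The symbol of $\nu$ undamped steps is $(\zeta R_x)^\nu$. This proves (iii), and also (i) for $m=1$. Parts (ii) and (iv) follow from Lemmas 2 and 3, Lemma 4(iii), and the lower bound.

It remains to attain $\mu_\nu^*$ for $m\ge2$ and arbitrary $c$. Let $P$ be the projection onto the low spatial frequencies, and take
$$W_j=I\otimes(Q_{\tau,h}-\xi_jPB_{\tau,h})^{-1}\tag{6}$$
with the shifts (3). At high spatial frequencies the symbol is $(\zeta R_x)^\nu$, which is at most $r^\nu$ in modulus. At low spatial frequencies it is (4), which by Lemma 3 is at most $\delta_\nu$ in modulus for $\zeta\in E$. $\square$

**Remark 2.** The Chebyshev sweep amplifies no frequency, since $|\hat S|\le|p_\nu(\zeta)|\le1$. This stability also holds for the initial value problem on finitely many time steps, for any symmetric $A_h$ whose eigenvalues satisfy (H). Indeed, diagonalizing $A_h$ turns $S$ into the blocks $p_\nu(\Gamma)/p_\nu(1/R_x)$. The Toeplitz matrix $p_\nu(\Gamma)$ has norm at most $\|p_\nu\|_{\mathbb T}=1$, so $\|S\|_2\le1$.

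### 5.2 Optimal shifts below the threshold

The smoother (6) needs a spatial Fourier transform. We therefore determine what shifts alone can achieve for $1<c<c_*$.

Let $\mu_\nu^{shift}$ be the infimum of $\mu(S)$ over all sequences of $\nu$ shifts, and put $b=\log c$. For $\cos\alpha<\beta<1$, define
$$h_\beta(y)=\Big|\frac{y-\beta}{(y-\cos\alpha)(y^2-1)}\Big|^{1/2},\qquad\gamma(\beta)=\frac12\int_{\cos\alpha}^\beta h_\beta,\qquad s(\beta)=\frac b2+\frac12\int_1^{\cosh b}h_\beta.$$

**Theorem 2.** *Assume (H), $m\ge2$ and $1<c<c_*$.*

*(i) There is a $\beta$ with $\gamma(\beta)=s(\beta)$. The common value $\gamma$ satisfies*
$$\mu_\nu^{shift}\ge e^{-\nu\gamma}\quad\text{for all }\nu,\qquad\lim_{\nu\to\infty}(\mu_\nu^{shift})^{1/\nu}=e^{-\gamma}.$$

*(ii) Take the $n=\lceil2b\nu/(2a+b)\rceil$ zeros of $p_n$ as shifts, followed by $\nu-n$ undamped steps. Then*
$$\mu(S)\le(1+\sqrt2)\,e^{-2ab\nu/(2a+b)}\le(1+\sqrt2)\,(\mu_\nu^*)^{2/3}.$$

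*(iii) We have $2ab/(2a+b)\le\gamma<\min\{a,b\}$.*

Since $(\mu_\nu^*)^{1/\nu}\to e^{-\min\{a,b\}}$, part (iii) shows that the threshold $c_*$ in Theorem 1 is sharp. Below it, no choice of shifts attains the optimal rate.

*Proof.* (i) The functions $\gamma$ and $s$ are continuous. As $\beta\downarrow\cos\alpha$, we have $\gamma(\beta)\to0$, while $s(\beta)\ge b/2$.

As $\beta\uparrow1$, the integrand tends to $h_1(y)=((y-\cos\alpha)(y+1))^{-1/2}$, which has the primitive $2\operatorname{arccosh}\sqrt{(y+1)/(2\kappa^2)}$. By dominated convergence, $\gamma(\beta)\to a$ and $s(\beta)\to b/2+a_c-a$. The last limit is less than $a$ by Lemma 4(ii). So a solution $\beta$ exists.

We now construct a logarithmic potential; see [15] for background. Let $J=[-1,\cos\alpha]\cup[\beta,1]$, and let
$$H(y)=\Big(\frac{y-\beta}{(y-\cos\alpha)(y^2-1)}\Big)^{1/2}$$
be the branch that is analytic off $J$ with $H\sim1/y$ at infinity. Its boundary values from above are $-ih_\beta$ on $J$, and $h_\beta$ on $(\cos\alpha,\beta)\cup(1,\infty)$. By Cauchy's formula,
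$$H(y)=\frac1\pi\int_J\frac{h_\beta(x)}{y-x}\,dx,$$
so $h_\beta/\pi$ is a probability density on $J$.

The potential $v(y)=\frac1\pi\int_J\log|y-x|\,h_\beta(x)\,dx$ is continuous, and $v'=\operatorname{Re}H$ on the real axis away from the four branch points. Thus $v$ is constant on each interval of $J$ and increases by $2\gamma$ across the gap.

Let $\lambda$ be the conjugation-invariant probability measure on $\mathbb T$ whose image under $e^{i\varphi}\mapsto\cos\varphi$ has this density. Let $U(w)$ be $\int\log|w-\xi|\,d\lambda(\xi)$ minus its value at $w=1$. From the identity
$$|w-e^{i\varphi}|\,|w-e^{-i\varphi}|=2|w|\,\big|\tfrac12(w+1/w)-\cos\varphi\big|$$
we obtain
$$U(w)=\tfrac12\Big[\log|w|+v\big(\tfrac12(w+1/w)\big)-v(1)\Big].$$
So $U$ is continuous, and it has the following properties:

- $U=-\gamma$ on $E$, and $U=0$ on the rest of $\operatorname{supp}\lambda$;
- $U\le0$ on $\mathbb T$;
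- $U(c)=s(\beta)=\gamma$.

Suppose some shifts give $\mu(S)<e^{-\nu\gamma}$, and scale their polynomial so that $\|p\|_{\mathbb T}=1$. Since $c<6$, Lemma 3 gives $\|p\|_E\le\mu(S)|p(1)|<e^{-\nu\gamma}$. Hence $\log|p|-\nu U\le0$ on $\operatorname{supp}\lambda$. Off this set the function is subharmonic, and it is bounded above at infinity, so it is nonpositive everywhere. Thus $|p(c)|\le e^{\nu\gamma}$. Lemma 3 then gives $\mu(S)\ge e^{-\nu\gamma}$, a contradiction.

For the upper bound, fix $0<\eta<1$. Take the shifts $\eta e^{i\varphi_{\nu,j}}$, where the empirical measures of the points $e^{i\varphi_{\nu,j}}$ converge weakly to $\lambda$. These points can be chosen in conjugate pairs, apart from at most one real point. Then $\nu^{-1}\log|p(w)|$ converges to $U(w/\eta)$ plus a constant, uniformly on $\mathbb T\cup\{c\}$. By (5),
$$\frac1\nu\log\mu(S)\to\max\Big\{\max_{w\in E}U(w/\eta)-U(1/\eta),\ \max_{w\in\mathbb T}U(w/\eta)-U(c/\eta)\Big\}.$$
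The right-hand side tends to $-\gamma$ as $\eta\uparrow1$.

(ii) Lemma 4(ii) gives $b<2a$, so $1\le n\le\nu$. An undamped step has shift $0$, so $p$ is a multiple of $\zeta^{\nu-n}p_n(\zeta)$. By (5) and Lemma 4(i),
$$\mu(S)\le\max\{2e^{-na},\,e^{-b(\nu-n/2)}\}\le\max\{2,e^{b/2}\}\,e^{-2ab\nu/(2a+b)}.$$
Here $e^{b/2}\le e^a\le1+\sqrt2$. To conclude, note that $2ab/(2a+b)\ge\frac23\min\{a,b\}$ and $\mu_\nu^*\ge e^{-\nu\min\{a,b\}}$.

(iii) The first inequality follows from (i) and (ii). On $(\cos\alpha,\beta)$ we have $h_\beta<h_1$, so $\gamma<a$. On $(1,\infty)$ we have $h_\beta(y)<(y^2-1)^{-1/2}$, so $\gamma=s(\beta)<b$. $\square$

### 5.3 Optimal damping parameters

We now keep the blocks $Q_{\tau,h}$ and optimize $\omega_1,\dots,\omega_\nu\in\mathbb C$. Let $\mu_\nu^{damp}$ be the infimum of the resulting smoothing factors. Put
$$\tilde r=\max\{r,-\min R_x\},\qquad K=\{|w|\le\tilde r\}\cup\{\varrho\zeta:\ 0\le\varrho\le1,\ \zeta\in E\}.$$
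For Backward Euler, $\tilde r=r$.

Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Set $\rho=1/\Phi(1)\in(0,1)$. The Faber polynomial $F_\nu$ is the polynomial part of $\Phi^\nu$ at infinity; for circular sectors these polynomials were computed in [16].

We use the following known bound [17, 18]. If $\partial K$ is a rectifiable Jordan curve whose tangent angle has total variation $V$, then $\|F_\nu\|_K\le V/\pi$.

**Theorem 3.** *Assume (H), $m\ge2$ and $r<1$.*

*(i) Suppose $5\rho^\nu<1$, and let $w_j$ be the zeros of $F_\nu$. The parameters $\omega_j=1/(1-w_j)$ give*
$$\mu(S)\le\frac{4\rho^\nu}{1-5\rho^\nu}.$$

*(ii) If $m_x\ge2$, then $\mu_\nu^{damp}\ge\rho^\nu$ for all $\nu$, and hence $(\mu_\nu^{damp})^{1/\nu}\to\rho$. Moreover, $\rho$ is strictly smaller than the smoothing factor of any single damped step.*

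*(iii) If $\tilde r>0$, put $g(y)=\big|(y-y_1)/((y-y_2)(y^2-1))\big|^{1/2}$. Then $\rho$ is determined, together with $-1<y_1<y_2<1$, by*
$$\int_{y_2}^1g=\alpha,\qquad\int_{y_1}^{y_2}g=\int_1^{(\rho+1/\rho)/2}g=\log\frac1{\tilde r}.$$

*(iv) If $\tilde r=0$, then*
$$\Big(\frac{1-\rho}{1+\rho}\Big)^2=\frac{m^2q^2-1}{m^2-1},$$
*where $q\in(1/m,1)$ is the unique solution of $\big(\frac{1+q}{1-q}\big)^m=\frac{mq+1}{mq-1}$. In particular, $\rho=1/2$ for $m=2$.*

*Proof.* The symbol of the sweep is
$$G(w)=\prod_j(1-\omega_j+\omega_jw),\qquad w=\zeta R_x.$$
Every polynomial of degree at most $\nu$ with $G(1)=1$ has this form. Let $X$ be the closure of the set of values of $w$ on $\Theta^{high}$. Then $\mu(S)=\|G\|_X$ and $X\subset K$.

(i) The circular parts of $\partial K$ turn by at most $2\pi$ in total, and so do its corners. Thus $V\le4\pi$ and $\|F_\nu\|_K\le4$. The function $F_\nu-\Phi^\nu$ is analytic outside $K$, vanishes at infinity, and is bounded by $5$ on $\partial K$. Hence $|F_\nu(1)|\ge\rho^{-\nu}-5$. Take $G=F_\nu/F_\nu(1)$.

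(ii) We first show that $\partial K\subset X$. The range of $R_x$ is an interval containing $[\tilde r,1]$, so $X\supset\varrho E$ for $\tilde r\le\varrho\le1$. The circle $|w|=\tilde r$ also lies in $X$. If $\tilde r=r$, it comes from a high spatial frequency. Otherwise $R_x$ takes both values $\pm\tilde r$, and $E\cup(-E)=\mathbb T$.

So $\mu(S)=\|G\|_K$. The maximum principle for $G/\Phi^\nu$ outside $K$ gives $\rho^\nu\le\|G\|_K$. For $\nu=1$, equality would make $G/\Phi$ constant, and $\partial K$ would be a circle. It is not.

(iii) On the part of the exterior of $K$ above the real axis, $y=(\Phi+1/\Phi)/2$ is a conformal map onto the upper half-plane. The function $\log w$ maps the same region onto a polygon. Its finite vertices are $\log\tilde r$, $\log\tilde r+i\alpha$, $i\alpha$ and $i\pi$, with interior angles $\pi/2$, $\pi/2$, $3\pi/2$ and $\pi/2$. They correspond to $y=1,\,y_2,\,y_1,\,-1$.

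Since $\log w\sim\log y$ at infinity, the Schwarz–Christoffel formula reads
$$\frac{d\log w}{dy}=\Big(\frac{y-y_1}{(y-y_2)(y^2-1)}\Big)^{1/2}.\tag{7}$$
Two of the stated equations prescribe side lengths of the polygon. They fix $y_1$ and $y_2$, by uniqueness of the normalized conformal map. The third says that $w=1$ corresponds to $y=(\rho+1/\rho)/2$.

(iv) Now (7) holds with $y_2=1$. The polygon contains a half-strip of width $\alpha$, and the residue at $y=1$ gives $\pi\sqrt{(1-y_1)/2}=\alpha$. Thus $y_1=1-2/m^2$.

Substitute $q^2=(y-y_1)/(y+1)$ and use $|w|=1$ at $q=0$. We obtain
$$\log w=\log\frac{1+q}{1-q}+\frac1m\log\frac{mq-1}{mq+1},\qquad\frac{y-1}{y+1}=\frac{m^2q^2-1}{m^2-1}.$$
The first expression is strictly increasing in $q$ on $(1/m,1)$. Setting $w=1$ and $y=(\rho+1/\rho)/2$ gives the claim. For $m=2$ we find $q^2=1/3$ and $(1-\rho)/(1+\rho)=1/3$. $\square$

**Remark 3.** The polynomial $F_\nu$ is real, so the sweep in (i) can be carried out in real arithmetic with $\nu$ solves with $Q_{\tau,h}$ per time level. Conjugate pairs are needed to get below $\kappa^\nu$, because every real $\omega$ satisfies
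$$|1-\omega+\omega e^{i\alpha}|^2=1-4\omega(1-\omega)\sin^2(\alpha/2)\ge\kappa^2.\tag{8}$$

## 6 Comparison of different smoothing strategies

By Theorem 1(iii), the choice $\omega=1$ made in [1] for semi-coarsening in space is optimal among all local smoothers. Whenever time is coarsened, the optimal constant parameter can be beaten.

**Corollary 1.** *Consider Backward Euler with centered differences, with $\sigma>0$, $m\ge2$ and $\nu\ge2$. For every $\omega\in(0,1]$, there are $\nu$ shifts with $\mu(S)<\mu_S(\omega)^\nu$.*

*Proof.* We have $\mu_S(\omega)\ge\kappa$ by (8), and $\delta_\nu<\kappa^\nu$ because $T_\nu(y)>y^\nu$ for $y>1$. This settles $m_x=1$.

For $m_x\ge2$, the two modes used in Lemma 3 give
$$\mu_S(\omega)\ge\max\{|1-\omega+\omega e^{i\alpha}|,\ 1-\omega(1-r)\}.$$
If $\omega\le1/2$ or $\omega=1$, this bound is at least $\max\{\kappa,(1+r)/2\}$. By Lemma 4(i), the Chebyshev shifts give at most $\max\{\delta_\nu,(2/(1+c))^\nu\}$. This is strictly smaller than $\mu_S(\omega)^\nu$, since $2/(1+c)<(1+r)/2$.

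If $1/2<\omega<1$, take all shifts equal to $-t$, where $t=(1-\omega)/\omega\in(0,1)$. The $\nu$-th roots of the two terms in (5) are
$$\frac{|e^{i\alpha}+t|}{1+t}=|1-\omega+\omega e^{i\alpha}|,\qquad\frac{1+t}{c+t}<\frac{tc+1}{c(1+t)}=1-\omega(1-r).$$
The strict inequality holds because $(tc+1)(c+t)-c(1+t)^2=t(c-1)^2$. The first term is strictly decreasing in $t$ on $(0,1)$, so a slightly larger $t$ makes both comparisons strict. $\square$

As in [1], we measure efficiency by the ratio of the logarithms of the smoothing factors. For semi-coarsening in time, or for $c\ge c_*$, the efficiency of the Chebyshev shifts relative to any real damping is at least $\log\delta_\nu/(\nu\log\kappa)$. As $\nu\to\infty$, this tends to $a/\log(1/\kappa)$. The limit is about $2.54$ for $m=2$ and $5.09$ for $m=4$, and it behaves like $4m/\pi$ for large $m$. In this regime, a fixed reduction of the high frequencies takes $O(m)$ shifted steps, while real damping needs of order $m^2$ steps.

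## 7 Numerical values

The values below come from the closed formulas, for Backward Euler with centered differences.

For $m_x=2$, the threshold $c\ge c_*$ holds for $\sigma\ge1.28$ if $m=2$, and for $\sigma\ge0.42$ if $m=4$. In these ranges the optimal parameter of [1] is $\omega=1/2$, and the smoothing factors of a sweep are as follows.

| Strategy | Smoother | $\nu=2$ | $\nu=3$ | $\nu=4$ | $\nu=6$ |
|---|---|---|---|---|---|
| $(2,2)$ | optimal damping of [1] | 0.500 | 0.354 | 0.250 | 0.125 |
| $(2,2)$ | Chebyshev shifts | 0.333 | 0.141 | 0.059 | 0.010 |
| $(4,2)$ | optimal damping of [1] | 0.854 | 0.789 | 0.729 | 0.622 |
| $(4,2)$ | Chebyshev shifts | 0.745 | 0.548 | 0.383 | 0.177 |

For $m=2$, the shifts are $e^{\pm2\pi i/3}$ when $\nu=2$, and $-1$, $(-1\pm i\sqrt{15})/4$ when $\nu=3$. The strategy $(4,2)$ keeps $\sigma$ fixed, so for $\sigma\ge0.42$ the same shifts are optimal on every level.

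For semi-coarsening in time, the following asymptotic factors per step are guaranteed for all $\sigma$.

| $m$ | Constant damping, $\kappa$ | Faber damping, $\rho$ | Chebyshev shifts, $e^{-a}$ |
|---|---|---|---|
| 2 | 0.707 | 0.500 | 0.414 |
| 4 | 0.924 | 0.715 | 0.668 |

## 8 Conclusion

Under (H), we have determined the optimal smoothing factor among all local smoothers of a given length, in any dimension and for any coarsening factors. Explicit shifted block-Jacobi steps attain it for semi-coarsening and for $c\ge c_*$. For $1<c<c_*$, our optimal smoother uses a spatial Fourier projection, and shifts alone reach at least two thirds of the optimal exponent. For space-time coarsening with $r<1$, we have also found the optimal rate of step-dependent damping.

Like Theorem 1 of [1], these results concern the smoothing factor. They do not give the convergence factor of a full cycle, which also depends on the transfer operators and the coarse problem. Optimizing the shifts for that quantity is a natural next step, as is the treatment of methods that violate (H).
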